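# Unriggable reward learning without a prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-function learning process is unriggable if the agent cannot shift its expected outcome. This property is relative to the agent's prior, which the designer may not know. We determine how close a process can come to being unriggable for all priors at once.

We assume that the human has one of finitely many types. The type and the agent's action confine the distribution of the next answer to a known compact convex set of fully supported distributions, within which it may depend arbitrarily on the history. Consider processes that learn the correct reward function in $n$ steps with fixed confidence. We show that their least riggability, in the worst case over priors and histories, is either eventually zero, or $e^{-\Theta(n)}$, or $\Theta(n^{-k})$ for an integer $k\ge0$. Explicit geometric procedures decide the case and compute $k$, and every $k$ occurs.

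We then let the process choose when to stop, and allow a compact space of types. A fully supported outcome distribution is attainable with no riggability if and only if it is a continuous function of a property of the human that is identified by moment equations on a single answer.

## 1 Introduction

An agent that learns its reward function from a human usually has some say in how the lesson goes. It picks whom to ask, and how to put the question. If some reward functions are easier to satisfy than others, it has a reason to use that say.

Armstrong et al. [2020] call a learning process *unriggable* if, at every history, its expected outcome is the same for all policies. They show that these are exactly the processes that never lead to a certain loss of reward, however the reward functions are affinely relabelled. They also give a counterfactual and an algebraic way of repairing a riggable process. Related work changes the agent's objective [Armstrong and O'Rourke, 2017; Uesato et al., 2020; Everitt et al., 2021] or compares objectives when preferences can be influenced [Carroll et al., 2024].

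Both repairs take the agent's prior as an input. A process that is unriggable for one prior can be riggable for priors arbitrarily close to it (see Section 2.2). So the guarantee can fail as soon as the agent believes something that the designer does not. Armstrong et al. close by observing that their good processes demand much advance specification. They ask whether an "almost unriggable" process could be easier to specify, and leave more to be settled by humans at run time.

This paper answers that question for processes that are specified without a prior. The designer supplies only a *feedback model*, which says how each type of human might respond to each action. The guarantee must then hold whatever the agent believes within that model.

For finite models with fully supported answers, Theorem 1 gives the complete trade-off between riggability and the lifetime $n$. Riggability can be removed outright, or it decays exponentially, or it is of order $n^{-k}$ for an integer $k$. No other rate is possible. We call $k$ the *depth* of the model. It counts the rounds for which a merging procedure, based on affine hulls, keeps types with different reward functions apart. Pairwise comparisons by a Boltzmann-rational human, whose temperature the agent can affect, generically have depth one.

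Theorem 2 characterises what can be learnt with no riggability if the process may run for as long as it needs. It is not enough for the reward function to be statistically identifiable under every policy. It must be pinned down by equations that are linear in the distribution of one answer.

Several ingredients have precedents. Zhang et al. [2024] show that linear spans govern the existence of exact e-values, and Beigi et al. [2017] use common martingales to extract randomness from adversarial dice. The first level of our lower bound is a telescoping argument like that of Cleve [1986] for coin flipping, where the optimal bias is also of order $1/n$ [Moran et al., 2009]. The upper bound uses running maxima, as in Page [1954], and the one-step duality behind optional decomposition [Kramkov, 1996]. Theorem 2 is an adversarial counterpart of the Bernoulli factory theorem of Keane and O'Brien [1994]; such factories were used to make incentives exact by Dughmi et al. [2017]. To our knowledge, the classification of rates and the characterisation are new.

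All lemmas and the proofs of the theorems are in the appendices.

## 2 Notation and formalism

The agent chooses actions from a finite set $\mathcal A$, with $|\mathcal A|\ge2$, and receives observations from a finite set $\mathcal O$. A history is a sequence $h_t=a_1o_1\dots a_to_t$, and $h_0$ is the empty history. Let $\mathcal H_t$ be the set of histories of length $t$. A policy $\pi$ gives a distribution over actions at each history, and $\pi_a$ is the policy that always plays $a$. An environment $\mu$ gives a distribution $P(\cdot\mid ha,\mu)$ over observations.

Write $\Delta(X)$ for the distributions on a finite set $X$, and $\Delta^\circ(X)$ for those with full support. Write $p\cdot v=\sum_o p(o)v(o)$ and $\|x\|=\frac12\sum_i|x_i|$.

### 2.1 Feedback models and learning processes

Let $\mathcal R$ be a finite set of at least two candidate reward functions.

**Definition (Feedback model).** A *finite feedback model* consists of a finite set $Z$ of types, a correct reward function $R_z\in\mathcal R$ for each type, and non-empty compact convex sets $L_a(z)\subset\Delta^\circ(\mathcal O)$. An environment has *type* $z$ if
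$$P(\cdot\mid ha,\mu)\in L_a(z)\qquad\text{for all }h,a.$$
Let $\mathcal M$ be the set of environments that have some type.

If the $L_a(z)$ are points, $\mathcal M$ is an arbitrary finite class of memoryless environments with full support. Larger sets allow the agent's past behaviour to have lasting and unknown effects on the human.

A *learning process* with lifetime $n$ is a map $\rho:\mathcal H_n\to\Delta(\mathcal R)$. Let $\rho(h,\pi,\mu)$ be the expectation of $\rho(h_n)$ when the agent follows $\pi$ in $\mu$ from $h$ onwards.

Fix $\delta\in(0,1/2)$. The process *learns* if, in every environment of every type $z$, some policy leads to $R_z$ with probability at least $1-\delta$. It *always learns* if every policy does so. Our lower bounds need only the weaker property.

### 2.2 Running example: unreliable parents

We adapt the career example of Armstrong et al. [2020]. A child should become either a banker or a doctor. At each step it consults its mother or its father. The parent names the right career with some probability, their *reliability*, and otherwise names the wrong one.

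Let the mother's reliability be $0.9$ and the father's $0.6$. Take $n=1$, and let $\rho$ be the Bayesian posterior from even odds. Suppose that the child gives probability $b$ to banking being right. It then expects to be made a banker with probability $0.18+0.64b$ if it asks its mother, and $0.48+0.04b$ if it asks its father. So this process is unriggable for $b=1/2$ and for no other $b$.

## 3 Riggability and depth

### 3.1 Riggability: Definition

**Definition (Riggability).** The *riggability* of $\rho$ is
$$\operatorname{rig}(\rho)=\sup_{\mu\in\mathcal M}\ \sup_{h,\pi,\pi'}\ \|\rho(h,\pi,\mu)-\rho(h,\pi',\mu)\|.$$
Let $\varepsilon_n$ be the infimum of $\operatorname{rig}(\rho)$ over processes with lifetime $n$ that learn.

Taking the supremum over priors on $\mathcal M$ gives the same number, because the posterior at $h$ does not depend on the policy. Armstrong et al. compare expected reward functions, where we compare distributions. When the elements of $\mathcal R$ are affinely independent, the two comparisons agree up to constant factors. In that case $\operatorname{rig}(\rho)=0$ says exactly that $\rho$ is unriggable, in their sense, for every prior.

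Riggability is a price. If each candidate reward function is worth a constant in $[0,1]$, then $\operatorname{rig}(\rho)$ is the most that an agent could be willing to pay to exchange one policy for another.

### 3.2 Riggability: Example

As in the original definition, every history counts, including unlikely ones. So an accurate process need not be nearly unriggable.

Consider a majority vote in the running example. Its error is exponentially small under every policy. But take a child who is certain that banking is right, and who has heard "doctor" on each of the first $n/3$ steps. It expects to become a banker if it asks only its mother from now on, and a doctor if it asks only its father. The riggability of the majority vote therefore tends to $1$.

### 3.3 Depth: Definition

For $G\subseteq Z$, define the *flat* of $G$ under $a$ by
$$\Lambda_a(G)=\Delta(\mathcal O)\cap\operatorname{aff}\Big(\bigcup_{z\in G}L_a(z)\Big),$$
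where $\operatorname{aff}$ is the affine hull. A flat may contain distributions that no human produces.

We build successively coarser partitions of $Z$, taking the transitive closure at each round:

- $\mathcal P_1$ joins the types $z$ and $z'$ whenever $L_a(z)\cap L_a(z')\ne\emptyset$ for some $a$.
- $\mathcal P_{j+1}$ joins the classes $G,G'\in\mathcal P_j$ whenever $\Lambda_a(G)\cap\Lambda_a(G')\ne\emptyset$ for some $a$.

**Definition (Depth).** The *depth* $k\in\{0,1,\dots,\infty\}$ is the number of $j\ge1$ for which $R_z$ is constant on every class of $\mathcal P_j$.

The partitions stabilise within $|Z|$ rounds. If the $L_a(z)$ are polytopes, each intersection test is a linear program.

We need one more notion, to tell zero riggability from exponentially small riggability. Let $\mathcal U_0\subseteq\mathbb R^Z$ be the constant functions. Let $f\in\mathcal U_{j+1}$ if there are $g_{a,o}\in\mathcal U_j$ with
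$$f(z)=\sum_o p(o)\,g_{a,o}(z)\qquad\text{for all }a,\ z\text{ and }p\in L_a(z).\tag{1}$$
These are linear subspaces. They increase with $j$ (take $g_{a,o}=f$), so they stabilise at some $\mathcal U_\infty$. The model is *transparent* if $\mathcal U_\infty$ separates every two types with different correct reward functions.

### 3.4 Depth: Examples

**Every finite depth occurs.** Take affinely independent $e_0,\dots,e_{k+1}\in\Delta^\circ(\mathcal O)$, types $0,\dots,k+1$, and actions $1,\dots,k+1$. (If $k=0$, duplicate the action.) Under action $a$, a type $i\ne a$ answers according to $e_i$, and type $a$ answers according to the average of $e_0,\dots,e_{a-1}$.

The only coincidence is between types $0$ and $1$, under action $1$. For $1\le j\le k$, the only further type that lies in a flat of $\{0,\dots,j\}$ is $j+1$, under action $j+1$. So, for $1\le j\le k+1$, the partition $\mathcal P_j$ consists of $\{0,\dots,j\}$ and singletons. Give type $k+1$ one reward function and all other types another. The depth is then $k$.

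**Boltzmann-rational comparisons.** Let the types be two or more utility vectors $u$ on a finite set of options, with distinct strict rankings. At each step a uniformly random pair $\{i,j\}$ is shown. The human picks $i$ with probability $\sigma(\beta(u_i-u_j))$, where $\sigma$ is the logistic function. The agent's actions affect $\beta$ in an unknown way, within $[\beta_0,\beta_1]$, where $0<\beta_0<\beta_1$. Let $L_a(u)$ be the convex hull of the resulting distributions. Suppose that for at least one type the gaps $|u_i-u_j|$ are all different. Then the depth is $1$.

Indeed, any two types disagree about the likelier winner of some pair, so $\mathcal P_1$ consists of singletons. Next, for distinct $x_i>0$, the functions $1$ and $\sigma(-\beta x_i)$ are linearly independent on $[\beta_0,\beta_1]$. This is because a linear relation extends analytically to all $\beta>0$, and the terms have different decay rates as $\beta\to\infty$. So the flat of the type with distinct gaps contains every distribution under which the pair shown is uniform. Hence $\mathcal P_2$ has one class.

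## 4 The least riggable learning processes

**Theorem 1 (Depth ⇝ riggability).** *Fix $\delta\in(0,1/2)$ and a finite feedback model of depth $k$. Exactly one of the following holds as $n\to\infty$.*

1. *The depth is finite, and $\varepsilon_n=\Theta(n^{-k})$.*
2. *The depth is infinite, the model is not transparent, and $\varepsilon_n=e^{-\Theta(n)}$.*
3. *The model is transparent, and $\varepsilon_n=0$ for all large $n$.*

*The constants depend on the model and on $\delta$. Unless $k=0$, the upper bounds are attained by processes that always learn.*

Appendix A proves the lower bounds and Appendix B the upper bounds. The running example already shows four different behaviours.

| Reliabilities | Depth | $\varepsilon_n$ |
|---|---|---|
| Mother $0.9$, father $0.6$ | $\infty$, transparent | eventually $0$ |
| One $0.9$ and one $0.6$, unknown which | $\infty$, not transparent | $e^{-\Theta(n)}$ |
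| Each anywhere in $[0.6,0.9]$ | $1$ | $\Theta(1/n)$ |
| Mother $0.9$, father $0.5$ | $0$ | $\Theta(1)$ |

In the first row, $\mathcal U_1=\mathbb R^Z$. In the second there are four types. Their probabilities of answering "banker" are $(0.9,0.6,0.1,0.4)$ for the mother and $(0.6,0.9,0.4,0.1)$ for the father. No types are ever joined. But neither vector is an affine function of the other, so $\mathcal U_1=\mathcal U_0$. In the third row the two sets of answer distributions are disjoint, while both flats are the whole simplex. In the fourth, the father's answers join the two types at once.

### 4.1 Why each round costs a factor of $n$

Suppose that riggability is $\varepsilon$. Each type then has a forecast of the outcome, well defined up to $O(\varepsilon)$. If the types in a class have nearly equal forecasts, their common forecast is nearly a martingale under each of their answer distributions.

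That is a linear condition, so it extends to the whole flat. Where two flats meet, two forecasts are nearly martingales under the same distribution, and they agree at time $n$. They therefore differ by at most $n$ times the one-step error. This larger discrepancy is the one-step error of the next round.

### 4.2 Why each round gains a factor of $n$

In the third row of the table, let $S_t$ be the number of "banker" answers minus the number of "doctor" answers. Credit the two careers with the records
$$\max_{s\le t}\,(S_s+s/10)\qquad\text{and}\qquad\max_{s\le t}\,(-S_s+s/10).$$
These add up to at least $t/5$ on every history. Freeze them when their sum reaches $n/5$, and draw a career in proportion to its credit.

The wrong career's score drifts downwards whatever the child does. So, from any history, its record can be expected to rise by only a constant. This gives riggability $O(1/n)$.

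For larger $k$, we run such a rule on the flats, and replace its outcome by exact martingales that end within $O(1/n)$ of it. What remains is a disagreement of size $O(1/n)$ between the classes of a finer partition. The next stage treats that disagreement in the same way.

## 5 Exactly unriggable learning

A fixed lifetime forces the process to decide even when the evidence is poor. An *open-ended* process may instead, after any history and using private randomness, stop and output an element of $\mathcal R$. It must stop almost surely under every policy in every environment of the model. Define $\rho(h,\pi,\mu)$ as the conditional distribution of its output, with the interaction imagined to continue after it stops. Define $\operatorname{rig}(\rho)$ as before.

Here we can allow infinitely many types. In a *compact feedback model*, $Z$ is a compact metric space, each $L_a(z)$ is non-empty and convex, and each graph $\{(z,p):p\in L_a(z)\}$ is a compact subset of $Z\times\Delta^\circ(\mathcal O)$. A process *realises* $\eta:Z\to\Delta(\mathcal R)$ if its output has distribution $\eta(z)$ under every policy, in every environment of type $z$.

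**Definition (One-step identifiable).** A continuous map $\Gamma$ from $Z$ onto a compact metric space $T$ is *one-step identifiable* if there are countably many continuous functions $V_{a,i}:T\to\mathbb R^{\mathcal O}$ such that, for all $a$, $z$, $p\in L_a(z)$ and $\theta\in T$,
$$p\cdot V_{a,i}(\theta)=0\ \text{ for all }i\quad\Longleftrightarrow\quad\theta=\Gamma(z).$$

The $V_{a,i}$ are strict identification functions, as used in forecast evaluation [Fissler and Ziegel, 2016], with countably many components allowed.

**Theorem 2 (Unriggable ↭ one-step identifiable).** *In a compact feedback model:*

1. *Every open-ended process with riggability zero realises a map $\eta'\circ\Gamma$, where $\Gamma$ is one-step identifiable and $\eta'$ is continuous.*
2. *Every such map with values in $\Delta^\circ(\mathcal R)$ is realised by an open-ended process with riggability zero.*

For a finite model, the condition is again a merging procedure. Start from singletons, and join $G$ and $G'$ whenever $\Lambda_a(G)$ meets $L_a(z')$ for some $a$ and some $z'\in G'$. Let $\mathcal P^*$ be the partition at which this ends. A flat must now meet the answers of an actual type; meeting another flat is not enough.

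**Corollary 3 (Finite models).** *In a finite feedback model, some open-ended process learns with riggability zero if and only if $R_z$ is constant on each class of $\mathcal P^*$. If $\mathcal P^*$ has one class, the output distribution of a process with riggability zero is the same for all types.*

The partition $\mathcal P^*$ has one class in the Boltzmann example, and in the third row of the table. In both, exact unriggability means learning nothing, although the reward function can be estimated with exponentially small error under every policy.

Now give the parents of that third row three careers to choose from, with the two wrong answers equally likely. The flats are the three medians of a triangle. They meet at its centre, so a fixed lifetime still gives $\Theta(1/n)$. But no type answers from another type's median. So an open-ended process can learn with no riggability when there are three careers, though not when there are two.

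**Corollary 4 (Counterfactuals without a prior).** *In a compact feedback model, suppose that $L_a(z)=\{p_a(z)\}$, with $p_a$ injective for every $a$. Take any process $\rho$ with finite lifetime and any default policy $\pi_0$. Then an open-ended process with riggability zero outputs, under every policy, an exact sample from the distribution that $\rho$ would have produced under $\pi_0$.*

This is the distribution $\eta_{\pi_0}$ in the counterfactual method of Armstrong et al. [2020]. Their method averages it over the agent's posterior, while Corollary 4 samples from it directly. The proofs for this section are in Appendix C.

## 6 Conclusion

In finite feedback models, there are almost unriggable processes that need no prior and leave the choice of reward function to the human's answers. They exist exactly when the depth is positive, and a finite depth is the exponent at which their riggability can fall. Exact unriggability asks for more, and even unlimited time gives it only for one-step identifiable properties.

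These results have limits. The feedback model must be correct. If some action makes two types with different reward functions answer alike, the depth is zero, and no prior-free process helps. Riggability also concerns only the distribution of the outcome, so it does not exclude manipulations that preserve that distribution. It remains open which rates occur for a continuum of types, or when the sets $L_a(z)$ depend on a state that the agent controls.

## A Lower bounds

Throughout, $C$ denotes a constant that is independent of the lifetime and of the process. It may change from line to line.

Fix a process $\rho$ and put $\varepsilon=\operatorname{rig}(\rho)$. Fix a policy $\pi_*$, and an environment $\mu_z$ of each type. Define the *forecasts* $F_z(h)=\rho(h,\pi_*,\mu_z)$.

**Lemma 5 (Forecasts).** *For every $\mu$ of type $z$, and all $h$ and $\pi$,*
$$\|\rho(h,\pi,\mu)-F_z(h)\|\le3\varepsilon.\tag{2}$$
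*For every non-terminal $h$, every $a$ and every $p\in L_a(z)$,*
$$\Big\|F_z(h)-\sum_op(o)F_z(hao)\Big\|\le6\varepsilon.\tag{3}$$
*Both statements also hold for open-ended processes in compact models.*

*Proof.* At a terminal history, (2) is trivial. Otherwise take actions $a\ne b$. Let $\mu'$ agree with $\mu$ at $ha$ and all its extensions, and with $\mu_z$ elsewhere. Then $\mu'$ has type $z$, and
$$\rho(h,\pi,\mu)\approx\rho(h,\pi_a,\mu)=\rho(h,\pi_a,\mu')\approx\rho(h,\pi_b,\mu')=\rho(h,\pi_b,\mu_z)\approx F_z(h),$$
where each $\approx$ has error at most $\varepsilon$.

For (3), let $\mu$ be an environment of type $z$ that always answers $a$ according to $p$. Then $\rho(h,\pi_a,\mu)=\sum_op(o)\rho(hao,\pi_a,\mu)$. Apply (2) to both sides. ∎

Now let $\rho$ have lifetime $n$, and suppose that it learns. If $R_z\ne R_{z'}$, then (2) gives
$$F_z(h_0)(R_z)-F_{z'}(h_0)(R_z)\ge1-2\delta-6\varepsilon.\tag{4}$$

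### A.1 Finite depth

Let $\omega_j$ be the maximum of $\|F_z(h)-F_{z'}(h)\|$ over all $h$ and all $z,z'$ in a common class of $\mathcal P_j$.

Suppose that $p\in L_a(z)\cap L_a(z')$. Both types have an environment that always answers $a$ according to $p$, and these behave identically under $\pi_a$. By (2), $\|F_z(h)-F_{z'}(h)\|\le6\varepsilon$. Chaining such pairs gives $\omega_1\le6|Z|\varepsilon$.

Next let $G,G'\in\mathcal P_j$ and $q\in\Lambda_a(G)\cap\Lambda_a(G')$. Write $q=\sum_i\alpha_ip_i$, where $\sum_i\alpha_i=1$, $p_i\in L_a(z_i)$ and $z_i\in G$. These choices depend only on the model. For any $z\in G$, inequality (3) for $z_i$ gives
$$\Big\|F_z(h)-\sum_op_i(o)F_z(hao)\Big\|\le6\varepsilon+2\omega_j.$$
Taking the affine combination,
$$\Big\|F_z(h)-\sum_oq(o)F_z(hao)\Big\|\le(6\varepsilon+2\omega_j)\sum_i|\alpha_i|.$$
The same argument applies to any $z'\in G'$. Since $q$ is a probability vector,
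$$\|F_z(h)-F_{z'}(h)\|\le\max_o\|F_z(hao)-F_{z'}(hao)\|+C(\varepsilon+\omega_j).$$
All forecasts agree on $\mathcal H_n$, so the left side is at most $Cn(\varepsilon+\omega_j)$. Chaining gives $\omega_{j+1}\le Cn(\varepsilon+\omega_j)$. By induction, $\omega_{k+1}\le Cn^k\varepsilon$.

Some class of $\mathcal P_{k+1}$ contains types with different reward functions. So (4) gives $1-2\delta-6\varepsilon\le Cn^k\varepsilon$, and $\varepsilon_n=\Omega(n^{-k})$.

### A.2 Models that are not transparent

Let $z,z'$ be types with $R_z\ne R_{z'}$ that $\mathcal U_\infty$ does not separate. Define $x(h)\in\mathbb R^Z$ by $x(h)(y)=F_y(h)(R_z)$. Let $d_j$ be the largest sup-norm distance from $x(h)$ to $\mathcal U_j$, over $h\in\mathcal H_{n-j}$. Then $d_0=0$.

It is enough to impose (1) for $p$ in a finite spanning subset of each $L_a(z)$. So (1) is a finite homogeneous linear system in
$$(f,(g_{a,o}))\in\mathbb R^Z\times\mathcal U_j^{\mathcal A\times\mathcal O}.$$
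For $h\in\mathcal H_{n-j-1}$, take $f=x(h)$, and let $g_{a,o}\in\mathcal U_j$ be nearest to $x(hao)$. By (3), each equation has residual at most $d_j+6\varepsilon$.

The distance to the kernel of a fixed linear map is at most a constant times the residual. Only finitely many systems occur, because the $\mathcal U_j$ stabilise. Hence $d_{j+1}\le C(d_j+\varepsilon)$ with one constant for all $j$, and so $d_n\le C^n\varepsilon$ for a larger $C$.

Every element of $\mathcal U_n$ takes equal values at $z$ and $z'$. Thus (4) gives $1-2\delta-6\varepsilon\le2d_n$, and $\varepsilon_n\ge e^{-O(n)}$.

## B Making processes almost unriggable

For a family $S=(S_a)_{a\in\mathcal A}$ of subsets of $\Delta(\mathcal O)$, an *$S$-play* is a policy together with an environment that has $P(\cdot\mid ha,\mu)\in S_a$ for all $h$ and $a$. An expectation given $h$ refers to a play started at $h$. A function $M$ on histories is *$S$-fair* if
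$$M(h)=\sum_op(o)M(hao)$$
for all non-terminal $h$, all $a$ and all $p\in S_a$. It is then a martingale in every $S$-play.

### B.1 The record rule

**Lemma 6 (Records).** *Let $S(i)$ be finitely many families of non-empty compact convex subsets of $\Delta(\mathcal O)$, each with a label $K(i)$. Suppose that $S_a(i)\cap S_a(i')=\emptyset$ for all $a$ whenever $K(i)\ne K(i')$. Then there is a $C$ such that, for all large $m$, there is a map $w$ from $\mathcal H_m$ to distributions on the labels with the following properties, for all $i$ and $K$.*

1. *At each $h$, the values of $\mathbb E[w_K\mid h]$ in different $S(i)$-plays differ by at most $C/m$.*
2. *At $h_0$, all these values are within $C/m$ of $\mathbf 1[K=K(i)]$.*

*Proof.* Let there be $r\ge2$ labels, the case of one label being trivial. Let $d>0$ be the least Euclidean distance between sets $S_a(i)$ and $S_a(i')$ with different labels. Fix an integer $\ell\ge16r/d^2$.

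For each action $a$, divide the answers to $a$ into consecutive blocks of length $\ell$. A completed block *votes* for the label of a set $S_a(i)$ nearest to its empirical distribution.

Consider an $S(i)$-play. By convexity, the average of the conditional distributions of the answers in a completed block lies in $S_a(i)$. The centred indicator vectors of the answers are martingale differences, each with conditional second moment at most $1$. So, given the history at the start of a block, Chebyshev's inequality gives
$$P(\text{the block is completed and does not vote for }K(i))\le\frac4{\ell d^2}\le\frac1{4r}.\tag{5}$$

Let $X_{a,K}(s)$ be the number of votes for $K$ among the first $s$ blocks of $a$, minus $s/(2r)$. At a history where $s_a$ blocks of $a$ are complete, define the credit
$$A_K=\sum_a\ \max_{0\le s\le s_a}X_{a,K}(s).$$
Credits never decrease, and at most one rises at each step. On every history of length $m\ge2\ell|\mathcal A|$,
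$$\sum_KA_K\ge\sum_{a,K}X_{a,K}(s_a)=\frac12\sum_as_a\ge\frac m{4\ell}=:J.$$
Freeze the credits when their sum reaches $J$, truncating the last increment. Put $w_K=A_K/J$ at time $m$.

Fix $h$, an action $a$ and a label $K\ne K(i)$. A block of $a$ that is in progress at $h$ adds at most $1$ to $X_{a,K}$. Let $B_1,B_2,\dots$ indicate whether the later blocks of $a$ are completed with a vote for $K$. By (5),
$$\mathbb E[e^{B_s}\mid B_1,\dots,B_{s-1}]\le1+\frac{e-1}{4r}\le e^{1/(2r)}.$$
So $\exp(B_1+\dots+B_s-s/(2r))$ is a non-negative supermartingale starting at $1$. By the maximal inequality, the supremum of its exponent exceeds $x$ with probability at most $e^{-x}$. That supremum therefore has expectation at most $1$.

At $h$, the score $X_{a,K}$ is no larger than its record. So the record's expected further rise is at most $2$. Summing over actions,
$$\frac{A_K(h)}J\le\mathbb E[w_K\mid h]\le\frac{A_K(h)+2|\mathcal A|}J.$$
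Since $A_K(h_0)=0$, this proves both claims for $K\ne K(i)$. They follow for $K(i)$ because the weights sum to $1$. ∎

### B.2 From almost fair to exactly fair

The next lemma is the reason that flats appear in the upper bound. Its error does not grow with $m$.

**Lemma 7 (Hedging).** *Let each $\Lambda_a$ be the intersection of $\Delta(\mathcal O)$ with an affine subspace, and let it contain a distribution with all entries at least $\gamma>0$. Let $w:\mathcal H_m\to\mathbb R$. Suppose that at each $h$ the values of $\mathbb E[w\mid h]$ in $\Lambda$-plays differ by at most $\epsilon$, and that at $h_0$ they are all within $\epsilon$ of $x$. Then there is a $\Lambda$-fair $M$ with $M(h_0)=x$ and*
$$|M(h_m)-w(h_m)|\le(1+1/\gamma)\,\epsilon\qquad\text{for every }h_m.$$

*Proof.* Let $U(h)$ and $u(h)$ be the largest and smallest values of $\mathbb E[w\mid h]$. Then $0\le U-u\le\epsilon$, and for all $q\in\Lambda_a$,
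$$u(h)\le\sum_oq(o)u(hao)\le\sum_oq(o)U(hao)\le U(h).\tag{6}$$
Let $N_a$ be the space of vectors orthogonal to $\Lambda_a$. Then $\Lambda_a$ is exactly the set of probability vectors orthogonal to $N_a$. By linear programming duality, (6) gives $v,v'\in N_a$, depending on $h$ and $a$, such that
$$s(o):=U(h)+v(o)-U(hao)\ge0,\qquad s'(o):=u(hao)-u(h)-v'(o)\ge0.$$
By (6), both $s$ and $s'$ have mean at most $\epsilon$ under every $q\in\Lambda_a$. So their entries are at most $\epsilon/\gamma$.

Starting from $M(h_0)=x$, define
$$M(hao)=\begin{cases}M(h)+v(o)&\text{if }M(h)\le U(h),\\ M(h)+v'(o)&\text{otherwise.}\end{cases}$$
This is $\Lambda$-fair. Put $b=(1+1/\gamma)\epsilon$. We claim that $U-b\le M\le u+b$ at every history. This holds at $h_0$.

In the first case, $M-U$ rises by $s(o)$. So it stays at least $-b$, and it ends at most $\epsilon/\gamma$, which gives $M-u\le b$. In the second case, $M-u$ is positive and falls by $s'(o)$. So it stays at most $b$, and it ends at least $-\epsilon/\gamma$, which gives $M-U\ge-b$.

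Finally, $U=u=w$ on $\mathcal H_m$. ∎

### B.3 Inductive construction

**Proposition 8.** *Fix a finite feedback model and $\eta:Z\to\Delta^\circ(\mathcal R)$. There are $C$ and $m_0$ with the following property. If $j\ge1$, $m\ge m_0$, and $\eta$ is constant on the classes of $\mathcal P_j$, then some process with lifetime $jm$ has riggability at most $(C/m)^j$. Its output distribution is within $(C/m)^j$ of $\eta(z)$, under every policy and in every environment of type $z$.*

*Proof.* A *promise* is a family $f=(f_z)_{z\in Z}$ of vectors in $\mathbb R^{\mathcal R}$, each with coordinate sum $1$. Put $\operatorname{osc}f=\max_{z,z'}\|f_z-f_{z'}\|$. The process starts with the promise $\eta$ and runs $j$ stages of $m$ steps. Within a stage, histories are measured from its start.

*The first $j-1$ stages.* Suppose that the current promise $f$ is constant on the classes $K$ of $\mathcal P_{i+1}$, where $i\ge1$. Write $f_K$ for its values. Apply Lemma 6 to the flats $\Lambda(G)$, $G\in\mathcal P_i$, labelling $G$ by the class of $\mathcal P_{i+1}$ that contains it. The definition of $\mathcal P_{i+1}$ gives the required disjointness.

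Lemma 7 then gives $\Lambda(G)$-fair functions $M_{G,K}$ that start at $\mathbf 1[G\subseteq K]$ and end within $C/m$ of $w_K$. For $z\in G$, put
$$f_z(h)=f_z+\sum_KM_{G,K}(h)\,(f_K-f_z).$$
This starts at $f_z$, is $L(z)$-fair, and is the same for all $z\in G$. At the end of the stage,
$$\Big\|f_z(h_m)-\sum_Kw_K(h_m)f_K\Big\|\le\frac{C_1}m\operatorname{osc}f.\tag{7}$$
So the new promise is constant on the classes of $\mathcal P_i$. Its oscillation is at most $\kappa\operatorname{osc}f$, where $\kappa=2C_1/m$. One constant $C_1$ serves for all stages, because there are only finitely many different partitions.

*The last stage.* The promise $f$ is now constant on the classes $K$ of $\mathcal P_1$, and $\operatorname{osc}f\le\kappa^{j-1}$. Apply Lemma 6 to the families $L(z)$, labelled by these classes. Output
$$\rho=\sum_Kw_Kf_K=f_z+\sum_Kw_K(f_K-f_z).$$
By (7), $\rho$ lies within $\kappa+\kappa^2+\cdots$ of the convex hull of the $\eta(z)$. That hull is a compact subset of $\Delta^\circ(\mathcal R)$, so $\rho$ is a probability vector once $m\ge m_0$.

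*Riggability.* Take an environment of type $z$. If $C_1$ was chosen large enough, Lemma 6 gives two facts. At any history in the last stage, the expected output varies over policies by at most $(C_1/m)\kappa^{j-1}=\kappa^j/2$. At the start of that stage, it is within $\kappa^j/2$ of $f_z$.

Up to that point the promise to type $z$ is a martingale under every policy. So at every earlier history, the expected output is within $\kappa^j/2$ of the current promise to $z$, whatever the policy. This proves both claims. ∎

### B.4 Proof of Theorem 1

Let $\eta(z)$ put mass $1-\delta/2$ on $R_z$, and spread the rest uniformly over $\mathcal R$.

If $1\le k<\infty$, apply Proposition 8 with $j=k$ and $m=\lfloor n/k\rfloor$, ignoring any leftover steps. This gives riggability $O(n^{-k})$. If $k=\infty$, fix $m\ge\max(m_0,2C)$ and take $j=\lfloor n/m\rfloor$. This gives riggability at most $2^{-\lfloor n/m\rfloor}$. In both cases the process always learns when $n$ is large.

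If $k=0$, let the agent spell out the output with its actions. For large $n$ this process learns, and its riggability is at most $1$.

Suppose finally that the model is transparent, and choose $j$ with $\mathcal U_j=\mathcal U_\infty$. A generic $f\in\mathcal U_j$ separates all pairs of types with different reward functions. Unrolling (1) gives $L(z)$-fair functions that start at $f(z)$ and end, after $j$ steps, at a value $g(h_j)$ that does not depend on $z$. After an affine rescaling, $0\le g\le1$.

Run this $j$-step routine $N$ times, and after each run toss a coin with bias $g(h_j)$. Output $R_z$ for a $z$ whose $f(z)$ is nearest to the frequency of heads. For type $z$, the coins are independent with bias $f(z)$ under every policy. So the process always learns if $N$ is a large enough constant. Given any history, fairness fixes the bias of the current coin, and later coins still have bias $f(z)$. So the riggability is zero.

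Appendix A gives the matching lower bounds. In particular, it shows that a transparent model has infinite depth, so the three cases are exclusive. ∎

## C Open-ended processes

### C.1 Unriggable to identifiable

Let $\operatorname{rig}(\rho)=0$. By Lemma 5, $\rho(h,\pi,\mu)=F_z(h)$ for every $\mu$ of type $z$, and $F_z$ is $L(z)$-fair. Define
$$\Gamma(z)=(F_z(h))_h,$$
a point in a countable product of simplices, and let $T=\Gamma(Z)$. The process realises $\eta'\circ\Gamma$, where $\eta'(\theta)=\theta(h_0)$.

*Continuity.* Fix $a$ and $h$. For $p\in\bigcup_zL_a(z)$, let $\Phi(p)$ be the output distribution given $h$, when the agent plays $\pi_a$ and the answers are independent draws from $p$. Each coordinate of $\Phi$ is an increasing limit of polynomials in $p$, so it is lower semicontinuous. The coordinates sum to $1$, so they are all continuous.

Now $F_z(h)=\Phi(p)$ for every $p\in L_a(z)$, and the graph of $L_a$ is compact. Hence $F_z(h)$ is continuous in $z$. So $\Gamma$ is continuous and $T$ is compact.

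*Identification.* For each history $h$ and each $R\in\mathcal R$, put
$$V_{a,(h,R)}(\theta)(o)=\theta(hao)(R)-\theta(h)(R).$$
By fairness, every $p\in L_a(z)$ is orthogonal to these vectors at $\theta=\Gamma(z)$.

Conversely, suppose that $p\in L_a(z)$ is orthogonal to all of them at $\theta=\Gamma(z')$. From any $h$, play $\pi_a$ with answers drawn from $p$. Then $F_z-F_{z'}$ is a martingale. Let $s(h_t)$ be the probability that the process is still running after $h_t$. Outputs that have already been made contribute equally to both forecasts, so
$$\|F_z(h_t)-F_{z'}(h_t)\|\le s(h_t).$$
This play takes place in an environment of type $z$, where $h$ has positive probability under a suitable policy. So $\mathbb E[s(h_t)\mid h]\to0$, and therefore $F_z(h)=F_{z'}(h)$. As $h$ was arbitrary, $\theta=\Gamma(z)$. This proves the first part of Theorem 2.

### C.2 Identifiable to unriggable

Let $\Gamma:Z\to T$ be one-step identifiable, and let $\eta':T\to\Delta^\circ(\mathcal R)$ be continuous. Call a family of functions $M_\theta$ on histories *fair* if $M_{\Gamma(z)}$ is $L(z)$-fair for every $z$.

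**A test.** We first build test martingales from the identification functions, in the manner of Casgrain et al. [2024]. Consider tuples $(v_a)_{a\in\mathcal A}$ in which each $v_a$ is a finite rational combination of the $V_{a,i}$, with entries in $[-\frac12,\frac12]$ throughout $T$. List them as $v^1,v^2,\dots$, and put
$$E_\theta(h_t)=\sum_{j\ge1}2^{-j}\prod_{s\le t}\big(1+v^j_{a_s}(\theta)(o_s)\big).$$
This family is positive, fair and continuous in $\theta$. It grows by a factor of at most $3/2$ per step.

We claim that, for type $z$ and any policy, almost surely
$$E_\theta(h_t)\to\infty\quad\text{uniformly on compact subsets of }T\setminus\{\Gamma(z)\}.\tag{8}$$

Fix $\theta\ne\Gamma(z)$ and $a$. The functions $p\mapsto p\cdot V_{a,i}(\theta)$ have no common zero on $L_a(z)$. By compactness, finitely many of them already have none. These map $L_a(z)$ onto a compact convex set that misses the origin. So some rational combination $v_a$ has $p\cdot v_a(\theta)$ positive and bounded away from zero on $L_a(z)$.

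After scaling these down, the tuple $(v_a)_a$ is in the list, and for some $c>0$,
$$p\cdot\log(1+v_a(\theta))\ge2c\qquad\text{for all }a\text{ and }p\in L_a(z).$$
On a neighbourhood of $\theta$, each of these logarithms changes by at most $c$. The strong law for bounded martingale differences now shows that $E$ tends to infinity uniformly on that neighbourhood, almost surely. Countably many such neighbourhoods cover $T\setminus\{\Gamma(z)\}$, and finitely many of them cover any compact subset. This proves (8).

**One round.** The process runs in rounds. Each begins at a history $h$ with a continuous promise $f:T\to\Delta^\circ(\mathcal R)$, and the first begins with $\eta'$.

Let $r=|\mathcal R|$, and let $\nu$ be uniform on $\mathcal R$. Put $w=\min\{1/6,\ \min_{\theta,R}f_\theta(R)\}>0$, and write
$$f_\theta=w\nu+(1-w)g_\theta.$$
Then $g_\theta$ is a probability vector, and $g_\theta\ge f_\theta/2$.

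Let $X_\theta=wE_\theta(h_t)/E_\theta(h)$. For $x\in[1/6,1/3]$, stop $X_\theta$ when it is first at least $x$. Let $W_\theta$ be the average of these stopped processes over uniform $x$. Then $W$ is fair, starts at $w$, and stays in $(0,1/2]$. It is at least $1/6$ once $X_\theta$ has reached $1/3$.

It is also continuous in $\theta$ at each history. Indeed, at a given $\theta$ the stopped value is continuous for all but finitely many $x$, and dominated convergence applies.

During the round, the promise is the fair family
$$\tilde f_\theta=W_\theta\nu+(1-W_\theta)g_\theta\ \ge\ f_\theta/4.$$
End the round at the first step at which some $R$ has $\tilde f_\theta(R)\ge1/(8r)$ for every $\theta$. With probability $\kappa=1/(16r)$, stop and output this $R$. Otherwise begin a new round with the promise
$$\frac{\tilde f_\theta-\kappa\mathbf 1_R}{1-\kappa},$$
where $\mathbf 1_R$ is the point mass at $R$. This promise is again continuous and fully supported.

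**Every round ends.** For the true type $z$, choose $R$ with $f_{\Gamma(z)}(R)\ge1/r$. On the open set where $f_\theta(R)>1/(2r)$, we always have $\tilde f_\theta(R)\ge1/(8r)$. Its complement is compact and omits $\Gamma(z)$. By (8), $X_\theta$ eventually exceeds $1/3$ throughout that complement, and then $\tilde f_\theta(R)\ge1/(6r)$ there.

So every round ends almost surely. Each round stops the process with the same probability $\kappa$, so the process stops almost surely.

**The output distribution.** Once the process stops, set all promises to the point mass at its output. The promise to $\Gamma(z)$ is then a bounded martingale under every policy, including across the stopping lotteries. So the output has distribution $\eta'(\Gamma(z))$.

Finally, suppose that two policies gave different output distributions from some $h$. Combine each with one common policy that plays the actions of $h$ along $h$, and is followed wherever $h$ has not been reached. As $h$ then has positive probability, the two combined policies would give different distributions from $h_0$. So the riggability is zero, which completes the proof of Theorem 2. ∎

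### C.3 The corollaries

*Proof of Corollary 3.* Let $\Gamma$ be one-step identifiable, with a constant value $\theta$ on $G$. The vectors $V_{a,i}(\theta)$ are orthogonal to $L_a(z)$ for all $z\in G$, and hence to $\Lambda_a(G)$. So if $L_a(z')$ meets $\Lambda_a(G)$, then $\Gamma(z')=\theta$. By induction, $\Gamma$ is constant on the classes of $\mathcal P^*$.

By Theorem 2, so is the output distribution of any process with riggability zero. This proves the last claim, and also the necessity of the condition, since $\delta<1/2$.

Conversely, the map sending a type to its class in $\mathcal P^*$ is one-step identifiable: let the $V_{a,i}(G)$ span the space orthogonal to $\Lambda_a(G)$. Apply Theorem 2 to the $\eta$ of Section B.4. ∎

*Proof of Corollary 4.* Each $p_a$ is continuous, because its graph is compact. The functions
$$V_{a,o'}(z)(o)=\mathbf 1[o=o']-p_a(z)(o')$$
show that the identity map on $Z$ is one-step identifiable.

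The output distribution of $\rho$ under $\pi_0$ is a polynomial in the $p_a(z)$, so it is continuous in $z$. Its support is the same for all $z$, because all answers have positive probability. If the support is a single reward function, output it. Otherwise apply Theorem 2, with $\mathcal R$ replaced by the support. ∎
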